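\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[top=1in,left=1in,right=1in,bottom=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pa}{\partial}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\ka}{\kappa}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\mN}{{\mathcal N}}
\newcommand{\mM}{{\mathcal M}}
\newcommand{\mW}{{\mathcal W}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Boundary Controllability for the Wave Equation on Graphs with Cycles and Nonzero Delta-Prime Couplings:\\ Sharp Sobolev Exponents for Almost All Edge Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
The wave equation on a finite connected metric graph with any number of cycles is controlled at a single boundary vertex. Each interior vertex carries either a delta-prime coupling of nonzero strength or a point mass. The potential is smooth, and no edge joins a vertex to itself. For almost all edge lengths, we determine exactly which edgewise Sobolev spaces of targets are reachable, apart from finitely many eigenmodes that the control does not see. Each vertex between an edge and the control costs one derivative. Past the first branching, all branches and cycles together cost $1+\eps$ further derivatives, where $\eps$ can be any positive number but not zero. Every time above twice the total length is sufficient, and every time below it is insufficient.

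\vskip1cm

\section{Introduction}

Cycles are the main obstacle in the control theory of waves on networks. Under Kirchhoff conditions, a graph with a cycle is never exactly controllable from its boundary in the energy space, see \cite{AI}, \cite{DZ}. Positive results have therefore used controls inside the graph, placed at vertices in \cite{AZ}, \cite{AE2} and on open sets in \cite{ADJL}. Avdonin, Edward and Leugering \cite{AEL} began the corresponding study for delta-prime vertex conditions. They proved exact controllability for a tripod and for a ring with two attached edges, using one boundary and one internal control, and they left general graphs open.

At a delta-prime vertex the outward derivatives have a common value, and the sum of the values of the function is $\beta$ times this derivative, see \cite{Ex}, \cite{BK}. The paper \cite{AEL} treats $\beta=0$. All other members of the family behave differently. They transmit a wave of frequency $k$ with amplitude of order $1/k$, so a wave gains a derivative at each vertex that it crosses. Point masses have the same effect. For a string carrying masses, this leads to the asymmetric reachable spaces of Hansen and Zuazua \cite{HZ} and of Avdonin and Edward \cite{AE1}, in which the Sobolev exponent grows by one across each mass.

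We ask what becomes of these spaces on a general graph with only one boundary control. Two new effects appear. Edges can resonate with each other, and waves that reach an edge by different routes can cancel. One might expect the resulting losses to accumulate with the number of branches and cycles. We prove that for almost all lengths they do not: the threshold for the total extra loss is exactly one derivative, whatever the graph. For targets above this threshold no internal control is needed, apart from a finite dimensional obstruction.

The closest earlier results with one control concern Kirchhoff conditions. For stars, Diophantine approximation gives Sobolev spaces of controllable data \cite{LZ}, \cite{DZ}. For general networks, \cite{DZ} gives controllability in spaces defined by spectral weights, provided no eigenfunction vanishes on the controlled edge. Generic nonvanishing of eigenfunctions is studied in \cite{BL}, and nearly invisible eigenfunctions in \cite{CT}. We know of no earlier result giving Sobolev exponents for one boundary control on a graph with cycles under the couplings considered here.

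\section{Problem statement}

Let $\Om=\{V,E\}$ be a finite connected graph with at least two edges. Parallel edges are allowed, but no edge joins a vertex to itself. Vertices of degree one are called boundary vertices. The control acts at a boundary vertex $v_1$, whose edge is $e_1$.

Let $\rho(v)$ be the least number of edges in a path from $v_1$ to $v$. We orient each edge $e$ from $o(e)$ to $t(e)$ so that $\rho(o(e))\le\rho(t(e))$, and identify it with $(0,l_e)$. Put
$$d(e)=\rho(o(e)),\qquad L=\sum_{e\in E}l_e .$$
Thus $d(e)$ is the least number of interior vertices that a wave must cross to get from $v_1$ into $e$. The \emph{stem} is the longest path starting at $v_1$ whose intermediate vertices all have degree two. Unless $\Om$ is a path, the stem ends at a vertex $v_*$ of degree at least three.

For each edge we fix a real function $q_e\in C^\infty[0,\infty)$, and the potential $q$ on $e$ is its restriction to $(0,l_e)$. We write $u_e$ for the restriction of $u$ to $e$, and $\pa u_e(v)$ for its derivative at $v$ in the direction away from $v$. The system is
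\begin{equation}\label{wave}
u_{tt}-u_{xx}+q(x)u=0,\qquad u(\cdot,0)=u_t(\cdot,0)=0,
\end{equation}
\begin{equation}\label{bc}
u(v_1,t)=f(t),\qquad u(v,t)=0\ \mbox{ at the other boundary vertices.}
\end{equation}
Each interior vertex $v$ is either a delta-prime vertex,
\begin{equation}\label{dp}
\pa u_e(v,t)=\pa u(v,t)\ \mbox{ for all } e \mbox{ at } v,\qquad \sum_{e}u_e(v,t)=\beta_v\,\pa u(v,t),\qquad \beta_v\in\R\setminus\{0\},
\end{equation}
or carries a point mass,
\begin{equation}\label{mass}
u_e(v,t)=u(v,t)\ \mbox{ for all } e \mbox{ at } v,\qquad \sum_{e}\pa u_e(v,t)=\beta_v\,u_{tt}(v,t),\qquad \beta_v>0 .
\end{equation}
The two types may be mixed freely. The graph, the vertex types, the $\beta_v$ and the $q_e$ are fixed. ``Almost all'' refers to Lebesgue measure on the lengths $l=(l_e)\in(0,\infty)^E$.

Let $\mH$ be $L^2(\Om)$ with one extra coordinate $\phi(v)$, of weight $\beta_v$, for each mass. Let $\mH^1_0$ consist of the edgewise $H^1$ functions that are continuous at the masses and vanish at the boundary vertices. The form
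\begin{equation}\label{form}
\int_\Om \big(|\phi'|^2+q|\phi|^2\big)\,dx+\sum_{v\ \mbox{\scriptsize delta-prime}}\beta_v^{-1}\Big|\sum_e\phi_e(v)\Big|^2,\qquad \phi\in\mH^1_0,
\end{equation}
defines a self-adjoint operator in $\mH$ with compact resolvent. Let $k_1^2\le k_2^2\le\dots$ be its eigenvalues, let $\f_n$ be real orthonormal eigenfunctions, and put $\ka_n=\pa\f_n(v_1)$. The weak solution of \eqref{wave}--\eqref{mass} is $u^f=\sum a_n(t)\f_n$, where
\begin{equation}\label{ode}
a_n''+k_n^2a_n=\ka_nf,\qquad a_n(0)=a_n'(0)=0 .
\end{equation}
A pair $(\phi^1,\phi^2)\in\mH^1_0\times\mH$ is \emph{reachable in time $T$} if it equals $(u^f(\cdot,T),u^f_t(\cdot,T))$ for some $f\in H^1_0(0,T)$.

Let $\mN$ be the closed span of all eigenfunctions $\f$ with $\pa\f(v_1)=0$. We call a pair \emph{admissible} if both of its components are orthogonal to $\mN$ in $\mH$. By \eqref{ode}, every reachable pair is admissible.

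Let $\widetilde H^s(e)$ be the space of functions in $H^s(\R)$ supported in $[0,l_e]$. For ${\bf s}=(s_e)_{e\in E}$ with $s_e\ge0$, set
$$\mW^{\bf s}=\bigoplus_{e\in E}\widetilde H^{s_e+1}(e)\times\widetilde H^{s_e}(e).$$
We view this as a subspace of $\mH^1_0\times\mH$, with the masses at rest.

\begin{thm}\label{main}
For almost all $l$ the space $\mN$ is finite dimensional, and the following hold.

a) Let $T>2L$. Every admissible pair in $\mW^{\bf s}$ is reachable in time $T$ if and only if
\begin{equation}\label{exp}
s_e\ge d(e)\ \mbox{ for the edges of the stem},\qquad s_e>d(e)+1\ \mbox{ for all other edges}.
\end{equation}
In that case the control can be chosen so that $\|f\|_{H^1(0,T)}\le C\|(\phi^1,\phi^2)\|_{\mW^{\bf s}}$, with $C$ independent of the target.

b) Let $T>2L$ and $s>1+\max_e d(e)$. An admissible pair $(\sum a_n\f_n,\sum b_n\f_n)$, which need not vanish at the vertices, is reachable in time $T$ whenever $\sum|k_n|^{2s}(|k_na_n|^2+|b_n|^2)<\infty$.

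c) Let $T<2L$. The closure of the set of reachable pairs has infinite codimension in $\mH_0^1\times\mH$, and every space $\mW^{\bf s}$ contains admissible pairs that are not reachable.
\end{thm}

When the potential vanishes and the couplings are positive, the obstruction $\mN$ is explicit.

\begin{thm}\label{zero}
Let $q=0$ and let all $\beta_v$ be positive. For almost all $l$, the space $\mN$ is the eigenspace of the eigenvalue zero. It consists of the edgewise constant functions in $\mH^1_0$ whose values sum to zero at each delta-prime vertex. In particular, $\mN=\{0\}$ for these $l$ if $\Om$ is a tree, or if all interior vertices carry masses.
\end{thm}

For example, take the ring of \cite{AEL}, in which $e_1$ is followed by two parallel edges $e_2,e_3$ and then by an edge $e_4$, and impose \eqref{dp} at both junctions. Condition \eqref{exp} reads $s_1\ge0$, $s_2>2$, $s_3>2$, $s_4>3$. Under the assumptions of Theorem \ref{zero}, $\mN$ is spanned by the function equal to $1$ on $e_2$ and $-1$ on $e_3$.

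Some lengths must be excluded: for this ring with $q=0$ and $l_2=l_3$, the space $\mN$ is infinite dimensional. For $q=0$, an edge joining a vertex to itself would have the same effect for all lengths. We make no claim about $T=2L$, or about the value $\beta_v=0$ treated in \cite{AEL}.

The main step toward Theorem \ref{main} is a spectral estimate. It involves the characteristic determinant $\Delta(k)$ defined in Section \ref{s2}, whose nonzero roots are the nonzero numbers $\pm k_n$.

\begin{thm}\label{spec}
For almost all $l$ there is $n_0$ such that, for $n\ge n_0$, the eigenvalue $k_n^2$ is simple and $\ka_n\Delta'(k_n)\ne0$. Moreover, for every $\eps>0$,
\begin{equation}\label{key}
\|\f_n\|_{L^2(e)}\le C_{\eps,l}\,k_n^{d(e)+\eps}\,|\ka_n\Delta'(k_n)|,\qquad e\in E,\quad n\ge n_0 .
\end{equation}
\end{thm}

The factor $\ka_n$ measures how well a mode is seen from $v_1$, and $\Delta'(k_n)$ measures its separation from the other modes. We estimate their product directly, so that the loss of one derivative is paid only once. The proof borrows three ideas. The first is Wegner's bound from the theory of random operators \cite{We}. The second is the use of fractional moments, as in \cite{AM}. The third is the use of Remez-type inequalities in metric number theory, as in \cite{KM}. The controls are then built by the method of moments \cite{AI}.

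Section \ref{s1} collects facts about a single edge. Section \ref{s2} reduces the spectral problem to a nearly triangular system and illustrates it on the star and the ring. Sections \ref{s3} and \ref{s4} prove Theorem \ref{spec}. Sections \ref{s5} and \ref{s6} prove Theorem \ref{main}, and Section \ref{s7} proves Theorem \ref{zero}.

\section{Proofs.}

We write $A\prec B$ for $A\le CB$. In Sections \ref{s1}--\ref{s4} the constants are uniform for $l$ in a compact subset of $(0,\infty)^E$.

\subsection{Forward problem for the interval.}\label{s1}

Let $-u''+qu=k^2u$ on each edge, with $k\in\C\setminus\{0\}$. To each end of an edge, located at a vertex $v$, we attach the pair
$$(y,p)=(u,\ \pa u/k)\ \mbox{ if $v$ is a delta-prime vertex},\qquad (y,p)=(-\pa u/k,\ u)\ \mbox{ otherwise}.$$
The homogeneous vertex conditions for $e^{ikt}u(x)$ then take one common form. All ends at $v$ have the same value $p=p_v$, and
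\begin{equation}\label{vc}
p_v=0\ \mbox{ at boundary vertices},\qquad \sum_{\mbox{\scriptsize ends at }v} y=\beta_vk\,p_v\ \mbox{ at interior vertices}.
\end{equation}
If $(y,p)$ and $(\hat y,\hat p)$ are the pairs at the initial and terminal ends of $e$, then
$$\begin{pmatrix}\hat y\\-\hat p\end{pmatrix}=U_e(k,l_e)\begin{pmatrix}y\\p\end{pmatrix}.$$
To describe $U_e$, let $R(\theta)=\left(\begin{smallmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{smallmatrix}\right)$. Take the propagator of $(u,u'/k)$ along $e$. Multiply it by $R(\pi/2)$ on the right if $o(e)$ is not a delta-prime vertex, and on the left if $t(e)$ is not. The result is $U_e$. Hence $\det U_e=1$, $U_e$ is real for real $k$, and $U_e$ is holomorphic in $k$ except for a possible pole at $0$.

Define the phase $\theta_e=kl_e+\gamma_e$, where $\gamma_e$ is $\pi/2$ times the number of ends of $e$ that are not delta-prime vertices. Variation of constants gives
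\begin{equation}\label{U1}
U_e=R(\theta_e)+O\big(|k|^{-1}e^{l_e|\im k|}\big),\qquad |k|\ge1 .
\end{equation}
For real $k\ge1$, the same argument on a short interval gives
\begin{equation}\label{U2}
U_e(k,\tilde l_e)=R\big(k(\tilde l_e-l_e)\big)\,U_e(k,l_e)+O(k^{-2})\qquad\mbox{if } |\tilde l_e-l_e|\le 2\pi/k ,
\end{equation}
and $U_e$ is Lipschitz in $l_e$ with constant $O(k)$. For large real $k$, the quantities $|y|+|p|$, $|\hat y|+|\hat p|$ and $\|u\|_{L^2(e)}$ are comparable.

\begin{lem}\label{bessel}
Let $|z_j|\ge1$ and $|\im z_j|\le1$, with a bounded number of the $\re z_j$ in each unit interval. Let $w_j$ solve $-w''+qw=z_j^2w$ on $e$, with $|w_j(0)|+|w_j'(0)/z_j|\prec 1$. Then for $s\ge0$,
$$\sum_j|z_j|^{2s}\Big|\int_e\phi\,w_j\,dx\Big|^2\prec\|\phi\|^2_{H^s},\qquad\phi\in\widetilde H^s(e).$$
\end{lem}
Proof: Each $w_j$ is a bounded combination of $e^{\pm iz_jx}$ plus $O(1/|z_j|)$. So the case $s=0$ follows from the Plancherel--P\'olya inequality. For $s=2m$ we integrate by parts, which replaces $\phi$ by $z_j^{-2m}(-\pa_x^2+q)^m\phi$. The remaining values of $s$ follow by interpolation. $\Box$

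\subsection{Matching equations, with the star and the ring as examples}\label{s2}

The unknowns are the values $y_e$ at the initial ends of the edges and the values $p_v$ at the interior vertices. We put $p_v=0$ at boundary vertices. Any such vector defines a solution on each edge $e$, with initial pair $(y_e,p_{o(e)})$. Conditions \eqref{vc} become
\begin{align}
&U_e^{21}y_e+U_e^{22}p_{o(e)}+p_{t(e)}=0, \tag{$E_e$}\\
&\beta_vp_v-\frac1k\Big(\sum_{o(e)=v}y_e+\sum_{t(e)=v}\hat y_e\Big)=0,\qquad \hat y_e=U_e^{11}y_e+U_e^{12}p_{o(e)} . \tag{$V_v$}
\end{align}
Let $M(k,l)$ be the matrix of this square system, and let $\Delta=\det M$. For $k\ne0$, the kernel of $M$ is isomorphic to the eigenspace for $k^2$. Put
$$\Delta_0=\prod_v\beta_v\prod_e(-\sin\theta_e).$$

The matrix $U_e$ enters $M$ in a block with at most two rows and two columns. The terms of $\Delta$ that are quadratic in $U_e$ are therefore multiples of $\det U_e=1$. So $\Delta$ is a polynomial in $1/k$ whose coefficients are affine in each $U_e$. Its constant term is $\prod\beta_v\prod U_e^{21}$, and \eqref{U1} gives
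\begin{equation}\label{Das}
\Delta=\Delta_0+O\big(|k|^{-1}e^{L|\im k|}\big),\qquad |k|\ge1 .
\end{equation}
In particular,
\begin{equation}\label{Dlow}
e^{L|\im k|}\prec|\Delta(k)|\quad\mbox{for large $|k|$ at distance at least $c>0$ from the zeros of $\Delta_0$}.
\end{equation}
By Jensen's formula, $\Delta$ has a bounded number of zeros in each unit interval. Replacing $k$ by $-k$ only changes the signs of some unknowns and equations, so $\Delta(-k)=\pm\Delta(k)$.

We now rescale by
$$y_e=k^{d(e)}Y_e,\qquad p_v=k^{\rho(v)-1}P_v,\qquad Z=(Y,P).$$
We also divide $(E_e)$ by $k^{d(e)}$ and $(V_v)$ by $k^{\rho(v)-1}$. The new matrix $\mM$ is conjugate to $M$ by a diagonal matrix. Call $e$ \emph{rising} if $\rho(t(e))=d(e)+1$, and \emph{level} otherwise. In every horizontal strip,
\begin{equation}\label{M0}
\mM(k,l)=\mM_0(\theta)+O(1/|k|),
\end{equation}
where the rows of $\mM_0$ are
\begin{equation}\label{tri}
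\begin{aligned}
(E_e):&\quad -Y_e\sin\theta_e+P_{t(e)}\ \mbox{ for rising } e,\qquad -Y_e\sin\theta_e\ \mbox{ for level } e,\\
(V_v):&\quad \beta_vP_v-\sum_{o(e)=v}Y_e-\sum_{t(e)=v,\ e\ \mbox{\scriptsize level}}Y_e\cos\theta_e .
\end{aligned}
\end{equation}
This system is triangular. One solves it starting with the edges farthest from $v_1$, and its determinant is $\Delta_0$.

For an edge $g$, let $Z^g=(Y^g,P^g)$ be the column of the adjugate of $\mM$ that belongs to the row $(E_g)$. It satisfies every equation except $(E_g)$, where it leaves the residual $\Delta$. Let $Z^{g,0}$ be the same column for $\mM_0$, so that $Z^g=Z^{g,0}+O(1/k)$.

\begin{lem}\label{green}
For large $n$ and every edge $g$, we have $|Y^g_g(k_n)|\prec|\Delta'(k_n)|$.
\end{lem}
Proof: Let $u(k)$ be the function defined by the corresponding column of the adjugate of $M$, with value $p_v$ at each mass. Its coordinate $y_g$ equals $Y^g_g$. It satisfies \eqref{vc}, except that $\hat p=p_{t(g)}-\Delta(k)$ at the terminal end of $g$. Put $\psi=u(k_n)$. Green's formula gives
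$$(k^2-k_n^2)\,\big(u(k),\psi\big)_{\mH}=-k_*\,\Delta(k)\,\hat y_g(\psi),$$
where $k_*=k$ if $t(g)$ is a delta-prime vertex and $k_*=k_n$ otherwise. Letting $k\to k_n$ we get $2\|\psi\|_\mH^2=-\Delta'(k_n)\hat y_g(\psi)$. Since $|y_g(\psi)|+|\hat y_g(\psi)|\prec\|\psi\|_\mH$, the claim follows. $\Box$

\medskip
A \emph{route to $g$} is a path $\Gamma$ of $d(g)$ rising edges from $v_1$ to an endpoint of $g$. For $g=e_1$ the only route is empty. Put $S_\Gamma=\prod_{e\in\Gamma}\sin\theta_e$. Solving \eqref{tri} gives
\begin{equation}\label{paths}
Y^{g,0}_g=\prod_v\beta_v\prod_{e\ne g}(-\sin\theta_e),\qquad
Y^{g,0}_{e_1}=Y^{g,0}_g\sum_\Gamma \epsilon_\Gamma\prod_{e\in\Gamma}\frac1{\beta_{t(e)}\sin\theta_e}.
\end{equation}
Here $\epsilon_\Gamma=1$ if $\Gamma$ ends at $o(g)$, and $\epsilon_\Gamma=\cos\theta_g$ if it ends at $t(g)$. For any other edge $e$, the entry $Y^{g,0}_e$ is given by the same kind of sum, taken over the final segments of routes that begin with $e$. Hence
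\begin{equation}\label{upper}
|Y^{g,0}_e|\,\min_\Gamma|S_\Gamma|\prec|Y^{g,0}_g|,\qquad e\in E .
\end{equation}

Two examples show where the extra derivative comes from. For the three-point star and $g=e_2$, formula \eqref{paths} gives $Y^{g,0}_{e_1}=\sin\theta_{3}$. This is small when $e_3$ resonates together with $e_2$. For the ring and $g=e_4$, it gives $Y^{g,0}_{e_1}=-(\sin\theta_2+\sin\theta_3)$. This is small when the two routes cancel. In both cases one expects the smallest value among the first $n$ resonances of $g$ to be about $1/n$. We show next that the polynomials \eqref{paths} behave no worse on an arbitrary graph.

\subsection{Small values of trigonometric polynomials}\label{s3}

Let ${\mathcal F}_g$ be the finite family of functions of $(k,l)$ consisting of $Y^g_g$ and the products $S_\Gamma Y^g_{e_1}$, where $\Gamma$ runs over the routes to $g$. For $W\in{\mathcal F}_g$, let $W^0(\theta)$ be the trigonometric polynomial obtained by replacing $Z^g$ by $Z^{g,0}$. It depends on $\theta_g$ only through $\cos\theta_g$. Write $\theta'=(\theta_e)_{e\ne g}$.

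\begin{lem}\label{moment}
Let $W\in{\mathcal F}_g$, $\theta_g\in\{0,\pi\}$ and $1/2<\sigma<1$. Then $|W^0|^{-\sigma}$ is integrable over the torus of the variables $\theta'$.
\end{lem}
Proof: For $W=Y_g^g$ this is clear. Let $W=S_\Gamma Y^g_{e_1}$. Regard the $\theta_e$, $e\neq g$, as independent random variables with density proportional to $|\sin\theta|^{-\sigma}$, and put $\xi_e=1/\sin\theta_e$. If $G_0$ denotes the sum in \eqref{paths}, we must show that ${\mathbb E}\,|S_\Gamma G_0|^{-\sigma}<\infty$.

Write $\Gamma=(g_0,\dots,g_{d-1})$, where $d=d(g)$ and $d(g_j)=j$. Every monomial of $G_0$ contains exactly one $\xi_e$ with $d(e)=j$, for each $j<d$. Let $G_{j+1}$ be the coefficient of $\xi_{g_j}$ in $G_j$. Then $G_d$ is a nonzero constant, and almost surely
$$S_\Gamma G_0=G_d\prod_{j<d}\frac{G_j}{\xi_{g_j}G_{j+1}}
=G_d\prod_{j<d}\Big(1+\sin\theta_{g_j}\sum_{d(e)=j,\ e\ne g_j}c_e\xi_e\Big).$$
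The coefficients $c_e$ in the $j$th factor depend only on edges $e'$ with $d(e')>j$. We integrate over the edges with $d(e)=0$, then over those with $d(e)=1$, and so on. It therefore suffices to prove
\begin{equation}\label{layer}
{\mathbb E}\,|1+b\sin\theta|^{-\sigma}\le C,\qquad b=\sum_{i=1}^mc_i\xi_i ,
\end{equation}
uniformly in real constants $c_i$, where $\theta$ is independent of the $\xi_i$.

Integration in $\theta$ gives a constant multiple of
$$I(b)=\int_{-1}^1|x|^{-\sigma}|1+bx|^{-\sigma}(1-x^2)^{-1/2}dx .$$
This is bounded for $|b|\le1/2$. It is also bounded for $|b|\ge2$. Indeed, in that case $|1+bx|\ge1/2$ for $|x|\ge3/4$, while the part $|x|\le3/4$ is at most $C|b|^{\sigma-1}\int_\R|x(1+x)|^{-\sigma}dx$. In the remaining range, the singularity at $-1/b$ can approach only the endpoints. Altogether,
$$I(b)\prec 1+\big||b|-1\big|^{1/2-\sigma}.$$
Since $\sigma-1/2<1/2$, estimate \eqref{layer} follows once we show that ${\mathbb P}\big(\,||b|-1|<\tau\big)\prec\tau^{1/2}$ for $\tau<1/2$.

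On this event, $|c_i\xi_i|\ge1/(2m)$ for some $i$. Fix that $i$ and all the other variables. Then $\log|\xi_i|$ is confined to at most four intervals of length at most $4m\tau$. The density of $\log|\xi_i|$ at $x>0$ is proportional to $e^{\sigma x}(e^{2x}-1)^{-1/2}\prec 1+x^{-1/2}$. This gives the required bound, with a constant independent of the $c_i$. $\Box$

\medskip
We will need lower bounds of size $k^{-1-\eps}$, which is smaller than the error in \eqref{M0}. The next lemma closes this gap.

\begin{lem}\label{remez}
Given $N$ and $m$, there is $\alpha>0$ with the following property. Let $Q_0$ and $Q$ be real trigonometric polynomials of degree at most $N$ in $m$ variables. Suppose that $|Q_0|^{-\sigma}$ is integrable and that $|Q-Q_0|\le\eta$, with $\eta$ small enough in terms of $Q_0$. Then
$$\big|\{|Q|<\delta\}\big|\le C(Q_0,\sigma,N)\,(\delta/\eta)^\alpha\,\eta^\sigma,\qquad 0<\delta\le\eta .$$
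\end{lem}
Proof: For algebraic polynomials of bounded degree and any cube $K$, the inequality of Brudnyi and Ganzburg \cite{BG} gives
$$|\{x\in K:|Q(x)|<\delta\}|\le C\big(\delta/\sup\nolimits_K|Q|\big)^\alpha|K|,$$
where $C$ and $\alpha$ depend only on the degree and the dimension. The tangent half-angle substitution, centered at the center of $K$, extends this to trigonometric polynomials on cubes of side at most $\pi$.

Divide the torus into cubes of side $\pi$. For small $\eta$ we have $\sup|Q|>\eta$ on each of them. The set $\{|Q|<\delta\}$ is covered by the maximal dyadic subcubes on which $|Q|\le\eta$. On the parent of such a cube $\sup|Q|>\eta$, so the set occupies at most a fraction $C(\delta/\eta)^\alpha$ of the cube. The maximal cubes are disjoint and lie in $\{|Q_0|\le2\eta\}$, which has measure $O(\eta^\sigma)$. $\Box$

\subsection{Proof of Theorem \ref{spec}}\label{s4}

Fix a compact box $B\subset(0,\infty)^E$ and $0<\eps<1$, and put $\delta=\delta(k)=k^{-1-\eps}$. Fix a large constant $C_1$. We say that $(k,l)$ is \emph{$g$-resonant} if there is a real vector $z=(y,p)$ with
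$$y_g=1,\qquad |z|\le C_1,\qquad |M(k,l)z|\le C_1\delta .$$

{\bf Step 1.} We fix a large $k$ and all lengths except $l_g$, and bound the set of $l_g$ for which $(k,l)$ is $g$-resonant.

The rows $(V_v)$ give $p=O(1/k)$, and then $(E_g)$ gives $\sin\theta_g=O(1/k)$. So $l_g$ lies within $O(k^{-2})$ of one of the $O(k)$ points where $\sin\theta_g=0$. Let $l_g$ and $\tilde l_g$ be two resonant values near the same point, with vectors $z$ and $\tilde z$. Put $\tau=k(\tilde l_g-l_g)=O(1/k)$.

Consider the sum of $y\,\tilde p_v-p_v\,\tilde y$ over all ends of all edges, where $v$ is the vertex of the end. At an interior vertex we have $\sum y=\beta_vkp_v+O(k\delta)$ and $p_v=O(1/k)$, and likewise for $\tilde z$. Grouping by vertices thus shows that the sum is $O(\delta)$.

Now group the sum by edges. Each $e\ne g$ contributes $O(\delta)$, because $\det U_e=1$. Hence $g$ also contributes $O(\delta)$. Let $w$ and $\tilde w$ be the images under $U_g(k,l_g)$ of the initial pairs of $z$ and $\tilde z$ on $g$. By \eqref{U2}, and since $k^{-2}\le\delta$,
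$$\det(w,\tilde w)-\det(w,R(\tau)\tilde w)=O(\delta).$$
Both $w$ and $\tilde w$ equal $(\pm1,0)+O(1/k)$, with the same sign. So the left side is $\tau+O(k^{-2})$, and $\tau=O(\delta)$. Thus the resonant values of $l_g$ near each of the $O(k)$ points lie in an interval of length $O(\delta/k)$.

\medskip
{\bf Step 2.} For $W\in{\mathcal F}_g$, let $B_k$ be the set of $l\in B$ such that $(k,l)$ is $g$-resonant and $|W(k,l)|\le C_1\delta$. We claim that
\begin{equation}\label{bad}
|B_k|\prec\delta\,k^{-1-\alpha\eps/2}.
\end{equation}

Fix one of the points of Step 1, with phase $\theta_g^0\in\pi\Z$. Cover the range of the other lengths by cubes of side $2\pi/k$. On each cube, $\theta'$ runs once over the torus. By \eqref{U1} and \eqref{U2}, we have there
$$U_e=R(\theta_e)K_e+O(k^{-2}),\qquad e\in E,$$
with constant matrices $K_e=I+O(1/k)$. Hence $W=\widetilde W(\theta)+O(k^{-2})$, where $\widetilde W$ is a trigonometric polynomial of bounded degree whose coefficients differ from those of $W^0$ by $O(1/k)$.

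At resonant points $\theta_g-\theta_g^0=O(1/k)$, and $W^0$ depends on $\theta_g$ only through $\cos\theta_g$. Therefore
$$W=\widetilde W(\theta_g^0,\theta')+O(k^{-2})$$
at these points. Apply Lemmas \ref{moment} and \ref{remez} with $\eta=C/k$ and $\sigma>1-\alpha\eps/2$. They show that $|\widetilde W(\theta^0_g,\theta')|\le C\delta$ holds on at most a fraction $Ck^{-\alpha\eps-\sigma}$ of the cube. For each point of the cube, Step 1 leaves a set of $l_g$ of measure $O(\delta/k)$. Summing over the cubes and over the $O(k)$ points gives \eqref{bad}.

\medskip
{\bf Step 3.} By \eqref{bad} and Fubini's theorem, for almost all $l\in B$,
\begin{equation}\label{BC}
\int^\infty{\bf 1}_{B_k}(l)\,\frac{dk}{\delta(k)}<\infty\qquad\mbox{for all $g$ and all $W\in{\mathcal F}_g$}.
\end{equation}
Fix such an $l$. For large $n$, take a nonzero real null vector of $M(k_n,l)$, and let $g$ be an edge with the largest $|y_g|$. By $(V_v)$ we have $p=O(|y_g|/k_n)$, so we may normalize $y_g=1$.

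Suppose that $|W(k_n,l)|<\delta(k_n)$ for some $W\in{\mathcal F}_g$. Both $M$ and $W$ are uniformly Lipschitz in $k$, by Cauchy's estimate. So, if $C_1$ was taken large enough, $l\in B_k$ for all $k\in[k_n,k_n+\delta(k_n)]$. This interval contributes at least $1$ to \eqref{BC}, which is impossible for large $n$. Thus, at $k=k_n$ with $n$ large,
\begin{equation}\label{low}
|Y^g_g|\ge k^{-1-\eps},\qquad |S_\Gamma Y^g_{e_1}|\ge k^{-1-\eps}\quad\mbox{for all routes $\Gamma$ to $g$}.
\end{equation}

In particular the adjugate of $\mM$ is nonzero. So the eigenvalue is simple, and $Z^g$ represents a multiple of $\f_n$. Since $\pa u(v_1)=-kY_{e_1}$, we get $\ka_n\ne0$. Lemma \ref{green} gives $\Delta'(k_n)\ne0$.

Let $\Gamma$ minimize $|S_\Gamma|$. By \eqref{upper} and \eqref{low},
$$|Y^g_e|+\frac{|P^g_{o(e)}|}{k}\prec\frac{|Y^g_g|+1/k}{|S_\Gamma|}\prec\frac{k^\eps|Y^g_g|}{|S_\Gamma|}.$$
Using \eqref{low} again, together with Lemma \ref{green}, we obtain
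$$\frac{\|\f_n\|_{L^2(e)}}{|\ka_n|}\prec\frac{k^{d(e)+\eps}|Y^g_g|}{k\,|S_\Gamma Y^g_{e_1}|}\prec k^{d(e)+2\eps}|\Delta'(k_n)| .$$
Taking countably many boxes $B$ and a sequence $\eps\to0$ completes the proof. $\Box$

\subsection{Proof of Theorem \ref{main}: construction of the control}\label{s5}

Fix $l$ as in Theorem \ref{spec}, and enlarge $n_0$ so that $k_{n_0}\ge1$. That theorem already shows that $\mN$ is finite dimensional. Summing \eqref{key} over the edges gives
\begin{equation}\label{poly}
|\ka_n\Delta'(k_n)|^{-1}\prec k_n^{\max d(e)+\eps},\qquad n\ge n_0 .
\end{equation}

Put $\Phi(z)=\int_0^Tf(t)e^{iz(T/2-t)}dt$. By the Paley--Wiener theorem, controls $f\in H^1_0(0,T)$ correspond exactly to entire functions $\Phi$ of exponential type at most $T/2$ for which $z\Phi$ is square integrable on the line $\im z=2$. The two norms are equivalent. By \eqref{ode}, the control reaches $(\sum a_n\f_n,\sum b_n\f_n)$ if and only if
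\begin{equation}\label{mom}
\ka_ne^{i\zeta T/2}\Phi(\zeta)=b_n+i\zeta a_n,\qquad\zeta=\pm k_n,\quad n\ge1 .
\end{equation}
If $k_n=0$, the two sides are required to agree to first order in $\zeta$ at $0$.

Choose $m$ so that $F(z)=z^m\Delta(z)$ is entire and $F(0)=0$. Let $\Sigma=\{\pm k_n:n\ge n_0\}$. Let $\Pi$ be the monic polynomial whose zeros, with multiplicity, are the finitely many zeros of $F$ outside $\Sigma$. For $\eta>0$, let $\Theta$ be the Fourier transform of a smooth function supported in $[-\eta,\eta]$, with $\Theta(0)=1$. Then
$$|\Theta(z)|\le C_N(1+|z|)^{-N}e^{\eta|\im z|}\quad\mbox{for every }N .$$
After a dilation that shrinks the support, we may assume that $\Theta$ and $\Pi$ have no common zero.

Let $T>2L$ and $\eta=T/2-L$. For $\zeta\in\Sigma$, let $G(\zeta)$ be the value of $\Phi(\zeta)$ required by \eqref{mom}. Consider the series
\begin{equation}\label{series}
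\Phi_1(z)=F(z)\sum_{\zeta\in\Sigma}\frac{G(\zeta)\,\Theta(z-\zeta)}{F'(\zeta)(z-\zeta)} .
\end{equation}
Each term has type at most $T/2$. On the line $\im z=2$, the term multiplied by $z$ is bounded by
\begin{equation}\label{term}
C\,c_\zeta\,(1+|z-\zeta|)^{-2},\qquad c_\zeta=\frac{k_n|b_n+i\zeta a_n|}{|\ka_n\Delta'(k_n)|}.
\end{equation}
Each unit interval contains a bounded number of points of $\Sigma$. So if $(c_\zeta)\in\ell^2$, the series converges in the control norm and solves \eqref{mom} for $n\ge n_0$. For the targets in part b), $(c_\zeta)\in\ell^2$ by \eqref{poly}. For part a), the series is linear in the target, and we treat one edge at a time.

\medskip
{\bf Step 1.} Let the target be supported on an edge $e$ with $s_e>d(e)+1$. Write $\f_n=\|\f_n\|_{L^2(e)}w_n$ on $e$. By \eqref{key},
$$c_\zeta\prec k_n^{s_e}\Big(\Big|\int_e\phi^2w_n\,dx\Big|+k_n\Big|\int_e\phi^1w_n\,dx\Big|\Big).$$
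Lemma \ref{bessel} bounds the $\ell^2$ norm of this sequence by the norm of the target.

\medskip
{\bf Step 2.} Let the target be supported on an edge $e$ of the stem, with $s_e\ge d(e)$. Let $\psi(x,z)$ be the solution with $\psi(v_1)=0$ and $\pa\psi(v_1)=1$, continued along the stem by \eqref{vc}. Then $\f_n=\ka_n\psi(\cdot,\pm k_n)$ on the stem. So $G$ is the restriction to $\Sigma$ of the holomorphic function
$$G(z)=e^{-izT/2}\int_e(\phi^2+iz\phi^1)\,\psi(x,z)\,dx .$$
Crossing a vertex multiplies the size of $(y,p)$ by $O(|z|)$. Hence the initial pair of $\psi$ on $e$ is $O(|z|^{d(e)-1})$ for $|\im z|\le1$, $|z|\ge1$.

For integers $j$ with $|j|$ large, choose $t_j\in[j,j+1/2]$ at a fixed positive distance from the zeros of $\Delta_0$. Let $K_j$ be the rectangle $t_j\le\re z\le t_{j+1}$, $|\im z|\le1$. For $\im z=2$, the terms of \eqref{series} with $\zeta\in K_j$ add up to
$$\frac{F(z)}{2\pi i}\oint_{\pa K_j}\frac{G(\zeta)\,\Theta(z-\zeta)}{F(\zeta)(z-\zeta)}\,d\zeta .$$
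By \eqref{Dlow}, this expression multiplied by $z$ is bounded by $C(1+|z-j|)^{-2}\max_{K_j}|\zeta G(\zeta)|$. Apply Lemma \ref{bessel} at the points where these maxima are attained. It bounds the $\ell^2$ norm of the maxima by the norm of the target. So \eqref{series} converges when its terms are grouped in this way.

\medskip
{\bf Step 3.} It remains to satisfy \eqref{mom} for $n<n_0$. The full target is admissible. So on each eigenspace the vectors $(a_n)$ and $(b_n)$ are multiples of $(\ka_n)$. The remaining equations therefore prescribe, consistently, the values of $\Phi$ at some zeros of $\Pi$, and possibly $\Phi'(0)$.

The function $F\Theta/\Pi$ vanishes on $\Sigma$ and is nonzero at the zeros of $\Pi$. Hence $\Phi=\Phi_1+QF\Theta/\Pi$ solves all of \eqref{mom} for a suitable polynomial $Q$ of bounded degree, which depends linearly and continuously on the target. This proves part b), and the sufficiency and the norm estimate in part a). $\Box$

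\subsection{Proof of Theorem \ref{main}: sharpness}\label{s6}

{\bf The time.} Let $T<2L$, and take $\Theta$ with $\eta=L-T/2$. For a control $f$ and a polynomial $Q$, integrate $\Phi\,\Theta\,Q\,\Pi/F$ over large circles on which \eqref{Dlow} holds. The integrals tend to zero. By the residue theorem and \eqref{mom}, every reachable pair satisfies
$$\sum_{\zeta=\pm k_n\in\Sigma}(b_n+i\zeta a_n)\,\frac{e^{-i\zeta T/2}\,\Theta(\zeta)Q(\zeta)\Pi(\zeta)}{\ka_nF'(\zeta)}=0 .$$
By \eqref{poly}, the left side is a continuous functional on $\mH^1_0\times\mH$.

The function $\Theta$ is nonzero at infinitely many points of $\Sigma$. Otherwise a nonzero polynomial multiple of $\Theta/F$ would be entire and would tend to zero on the same circles. So the functionals with $Q=1,z,z^2,\dots$ are linearly independent. On the other hand, the closure of the set of admissible pairs in $\mW^{\bf s}$ has finite codimension. This proves part c).

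\medskip
{\bf The exponents.} We first derive a necessary condition of Hautus type.

\begin{lem}\label{hautus}
Let $l$ be as in Theorem \ref{spec}. Suppose that every admissible pair $(0,\phi)$ with $\phi\in\widetilde H^s(e)$ is reachable in time $T$. Fix $C_0$. Then for large real $k$ and all real $Z$ with $Y_e=1$ and $|Z|\le C_0$,
\begin{equation}\label{H}
k^{d(e)}\prec k^s|Y_{e_1}|+\big(k^s+k^{d(e)}\big)\,|\mM(k,l)Z| .
\end{equation}
\end{lem}
Proof: By the closed graph theorem, the control of least norm satisfies $\|f\|_{H^1}\prec\|\phi\|_{H^s}$. Let $u_e(x,z;Z)$ be the solution on $e$ defined by the vector $Z$ at frequency $z$. Then $k^{-d(e)}u_e(x,k;Z)$ equals $\cos kx$ or $-\sin kx$, up to $O(1/k)$.

Fix a nonzero $\chi\in C_c^\infty(e)$ with $\chi\ge0$, and start from $\phi=k^{-d(e)}\chi\,u_e(\cdot,k;Z)$. These functions tend weakly to zero as $k\to\infty$, and $\mN$ is finite dimensional. So we can make $(0,\phi)$ admissible by adding a combination of finitely many fixed functions in $C_c^\infty(e)$, with coefficients $o(1)$. Then
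$$\|\phi\|_{L^2}\prec1,\qquad\|\phi\|_{H^s}\prec k^s,\qquad k^{d(e)}\prec\int_e\phi\,u_e(x,k;Z)\,dx .$$

Let $\Phi$ correspond to the control of least norm for this target. Define a linear form by
$$\Lambda_z(Z')=z\,e^{izT/2}\Phi(z)\,Y'_{e_1}+\int_e\phi\,u_e(x,z;Z')\,dx,\qquad Z'=(Y',P').$$
For $|z-k|\le2$ its norm is $O(k^s+k^{d(e)})$. By \eqref{mom}, it vanishes on $\ker\mM(z,l)$. The large zeros of $\Delta$ are simple, so $\Lambda_z\mM(z,l)^{-1}$ is holomorphic in this disc.

Choose a circle $|z-k|=r$, with $1\le r\le2$, on which \eqref{Dlow} holds. The matrix $\mM^{-1}$ is bounded there. The maximum principle gives $|\Lambda_k(Z)|\prec(k^s+k^{d(e)})|\mM(k,l)Z|$, and \eqref{H} follows. $\Box$

\medskip
Let $e$ be an edge of the stem, and let the lengths be rationally independent. By Kronecker's theorem there are arbitrarily large $k$ with $\sin\theta_e=0$ and $|\sin\theta_{e'}|\ge1/2$ for all $e'\ne e$. For these $k$, the matrix $\mM_0$ has a bounded null vector $Z$ with $Y_e=1$, and $\mM Z=O(1/k)$. Then \eqref{H} forces $s\ge d(e)$.

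For the other edges, \eqref{H} and the next lemma rule out $s\le d(e)+1$. This will complete the proof of Theorem \ref{main}.

\begin{lem}\label{quasi}
Let $e$ lie outside the stem. There is $C_0$ such that the following holds for almost all $l$. For every $\eps>0$ there are arbitrarily large $k$ and real vectors $Z$ with
$$Y_e=1,\qquad Y_{e_1}=0,\qquad|Z|\le C_0,\qquad|\mM(k,l)Z|<\eps/k .$$
\end{lem}
Proof:

{\bf Step 1.} Choose a route $\Gamma$ to $e$ that ends at $o(e)$. At least two edges start at $v_*$, and all of them are rising. So one of them, say $g$, is different from $e$ and does not belong to $\Gamma$.

In the system $\mM Z=0$, replace $(E_e)$ and $(E_g)$ by the conditions $Y_e=1$ and $Y_{e_1}=0$. We call this the modified system. Let $r_e$ and $r_g$ be the values of the two discarded rows on its solution. Write $\theta''$ for the phases of the edges other than $e$ and $g$.

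For $\mM_0$, the modified system has a unique solution whenever the sines of $\theta''$ are nonzero. Indeed, $Y_{e_1}=0$ forces all unknowns along the stem to vanish, including $P_{v_*}$. The remaining unknowns other than $Y_g$ are found from \eqref{tri} by descending toward $v_*$. Finally $(V_{v_*})$ gives $Y_g$. This solution does not depend on $\theta_g$, and it has $P_v=0$ for $\rho(v)>d(e)$. Hence, for $\mM_0$,
$$r_e=-\sin\theta_e,\qquad r_g=-Y_g\sin\theta_g+P_{t(g)} .$$

Suppose $\Gamma$ has $j$ edges outside the stem. Give them a small phase $\tau$, set the other components of $\theta''$ equal to $\pi/2$, and take $\theta_e=0$. Then $|Y_g|$ is of exact order $\tau^{-j}$, while $P_{t(g)}=O(\tau^{1-j})$. Fix $\tau$ so small that $|P_{t(g)}/Y_g|<1/2$.

Choose a small ball $O$ around this value of $\theta''$. On a neighborhood of $\{\theta_e=0\}\times\overline O$, the modified system is uniformly invertible, $|Y_g|$ is bounded below, and $|P_{t(g)}/Y_g|<1/2$. By \eqref{M0}, the modified system for $\mM$ is then also uniquely solvable for large $k$. Its solution is bounded by a constant $C_0$, and its residuals differ from those above by $O(1/k)$. For $\theta''\in O$, let $h(\theta'')=\arcsin(P_{t(g)}/Y_g)$, computed for $\mM_0$ at $\theta_e=0$.

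\medskip
{\bf Step 2.} Fix all lengths except $l_g$, rationally independent, and let $l_g$ vary in a compact interval of $(0,\infty)$. Put $k^{(n)}=\pi n/(2l_e)$. Let $J$ be the set of $n$ for which $\theta_e\in2\pi\Z$ and $\theta''\in O$ at $k=k^{(n)}$. By Weyl's equidistribution theorem, $J$ has positive density. For $n\in J$, let $h_n$ be the corresponding value of $h$. For $\mu\in\Z$, define $l^{n,\mu}$ by
$$k^{(n)}l^{n,\mu}+\gamma_g=2\pi\mu+h_n .$$

Near $(k^{(n)},l^{n,\mu})$, use the increments $a$ and $b$ of $\theta_e$ and $\theta_g$ as coordinates in the $(k,l_g)$ plane. The residuals for $\mM$ are real and continuous, and
$$r_e=-\sin a+O(1/n),\qquad r_g=-c_n\big(\sin(h_n+b)-\sin h_n\big)+O(|a|+1/n).$$
Here $|h_n|\le\pi/6$ and $|c_n|$ is bounded below.

Consider the rectangle $|a|\le C_2/n$, $|b|\le C_3/n$, choosing first $C_2$ and then $C_3$ large. For large $n$, each residual has opposite signs on the corresponding pair of opposite sides. By the Poincar\'e--Miranda theorem they have a common zero $(k^*,l^*)$, and $|l^*-l^{n,\mu}|\prec n^{-2}$. At this point $\mM Z=0$ exactly. Since $\mM$ is Lipschitz in $l_g$ with constant $O(k)$, the same vector satisfies $|\mM(k^*,l)Z|<\eps/k^*$ for all $l_g$ in an interval $I^{n,\mu}$ of length $c\eps n^{-2}$ centered at $l^*$.

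\medskip
{\bf Step 3.} We show that almost every $l_g$ lies in infinitely many of the intervals $I^{n,\mu}$. We use two classical facts.

(i) If $\sum|A_n|=\infty$ in a probability space, then
$$|\limsup A_n|\ge\limsup_{N\to\infty}\Big(\sum_{n\le N}|A_n|\Big)^2\Big/\sum_{n,n'\le N}|A_n\cap A_{n'}| ,$$
see \cite[Ch.~2]{Ha}.

(ii) Take a sequence of intervals with lengths tending to zero, and replace each by a measurable subset occupying at least a fixed positive proportion of it. Then the $\limsup$ set changes by a null set. This is Cassels' lemma, see \cite{Ga}.

In the variable $x=l_g/(4l_e)$, the points $l^{n,\mu}$ are the solutions of $nx\in x_n+\Z$, for certain real numbers $x_n$. For $K\ge1$ and $n\in J$ with $n>2K$, let
$$A_n=\{x\in\R/\Z:\ \mbox{dist}(nx-x_n,\Z)<K/n\},\qquad |A_n|=2K/n .$$
The set $A_n$ is a union of $n$ equally spaced arcs of length $2K/n^2$. Multiplication by $n'$ maps $n$ equally spaced points onto $n/\gcd(n,n')$ equally spaced points. Counting those that fall in a given arc, we find
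$$|A_n\cap A_{n'}|\le|A_n||A_{n'}|+2K\gcd(n,n')/n^2,\qquad n'\le n .$$
The sum $\sum_{n'\le n}\gcd(n,n')$ is at most $n$ times the number of divisors of $n$. So the last terms add up to $O(K\log^2N)$ over $n'\le n\le N$. Since $J$ has positive density, $\sum_{n\le N}|A_n|\ge cK\log N$ for large $N$. By (i), $|\limsup A_n|\ge1-O(1/K)$.

For large $K$, each $I^{n,\mu}$ occupies a fixed proportion of the corresponding arc of $A_n$. Applying (ii) and letting $K\to\infty$, we see that almost every $l_g$ lies in infinitely many $I^{n,\mu}$. We then take a sequence $\eps\to0$. The set of $l$ with the property stated in the lemma is a $G_\delta$ set, so Fubini's theorem completes the proof. $\Box$

\subsection{Proof of Theorem \ref{zero}}\label{s7}

The form \eqref{form} is now nonnegative. Its kernel consists of the edgewise constant functions described in the theorem. They vanish on $e_1$, so they belong to $\mN$. They vanish identically if all interior vertices carry masses, by continuity, and also on a tree, by induction from the boundary. It remains to show that, for almost all $l$, no eigenfunction with $k>0$ has $\pa\f(v_1)=0$.

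If such an eigenfunction exists, then
\begin{equation}\label{common}
\Delta=0\qquad\mbox{and}\qquad Y^g_{e_1}=0\ \mbox{ for all } g .
\end{equation}
Indeed, either the adjugate of $\mM$ vanishes, or its columns represent multiples of this eigenfunction.

Since $q=0$, we have $U_e=R(\theta_e)$. So the functions in \eqref{common} are polynomials in $\tau=1/k$ and Laurent polynomials in the variables $w_e=e^{i\theta_e}$. At $\tau=0$ they reduce to $\Delta_0$ and $Y^{g,0}_{e_1}$. Let $H(\tau,w)$ be their greatest common divisor.

The irreducible factors of $\Delta_0$ are $w_g\pm1$, $g\in E$. Distinct routes give distinct monomials in \eqref{paths}, so $Y^{g,0}_{e_1}$ does not vanish identically at $w_g=1$ or at $w_g=-1$. Hence $H(0,\cdot)$ is a monomial.

Define the width of a Laurent polynomial in $w_e$ as the difference between its highest and lowest exponents of $w_e$. Widths add under multiplication, and they cannot increase when we set $\tau=0$. The width of $\Delta$ is at most $2$, because $\Delta$ is affine in $U_e$. The width of $\Delta/H$ at $\tau=0$ is already $2$. So $H$ has width zero in every $w_e$, and up to a monomial it is a polynomial in $\tau$ alone.

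This polynomial has no positive root. Otherwise some $k^2>0$ would be an eigenvalue for all lengths. But by the min-max principle for \eqref{form}, each positive eigenvalue strictly decreases when all lengths are multiplied by a factor greater than one.

After division by $H$, the functions in \eqref{common} have no common factor. Their common zero set in $\C\times(\C\setminus\{0\})^E$ thus has complex dimension at most $|E|-1$. Its points with $\tau>0$ and all $|w_e|=1$ form a semialgebraic set of real dimension at most $|E|-1$. The map $(k,l)\mapsto(\tau,w)$ is a local diffeomorphism onto the product of $(0,\infty)$ and the torus. Hence the solutions $(k,l)$ of \eqref{common} lie in a countable union of smooth manifolds of dimension at most $|E|-1$. Their projection to the space of lengths is a null set. $\Box$

\begin{thebibliography}{99}

\bibitem{AM} M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, \emph{Comm. Math. Phys.} 157 (1993), 245--278.

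\bibitem{ADJL} K. Ammari, A. Duca, R. Joly and K. Le Balc'h, The graph geometric control condition, arXiv:2503.18864.

\bibitem{AE1} S. Avdonin and J. Edward, Exact controllability for string with attached masses, \emph{SIAM J. Control Optim.} 56 (2018), 945--980.

\bibitem{AE2} S. Avdonin and J. Edward, Exact controllability for wave equation on general quantum graphs with non-smooth controls, arXiv:2301.10269.

\bibitem{AEL} S. Avdonin, J. Edward and G. Leugering, Exact controllability for the wave equation on a graph with cycle and delta-prime vertex conditions, arXiv:2210.03790.

\bibitem{AI} S. Avdonin and S. Ivanov, \emph{Families of Exponentials}, Cambridge University Press, 1995.

\bibitem{AZ} S. Avdonin and Y. Zhao, Exact controllability of the wave equation on graphs, \emph{Appl. Math. Optim.} 85 (2022).

\bibitem{BK} G. Berkolaiko and P. Kuchment, \emph{Introduction to Quantum Graphs}, American Mathematical Society, 2013.

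\bibitem{BL} G. Berkolaiko and W. Liu, Simplicity of eigenvalues and non-vanishing of eigenfunctions of a quantum graph, \emph{J. Math. Anal. Appl.} 445 (2017), 803--818.

\bibitem{BG} Yu. Brudnyi and M. Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR-Izv.} 7 (1973), 345--356.

\bibitem{CT} Y. Colin de Verdi\`ere and F. Truc, Topological resonances on quantum graphs, arXiv:1604.01732.

\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}, Springer, 2006.

\bibitem{Ex} P. Exner, Contact interactions on graph superlattices, \emph{J. Phys. A} 29 (1996), 87--102.

\bibitem{Ga} P. Gallagher, Approximation by reduced fractions, \emph{J. Math. Soc. Japan} 13 (1961), 342--345.

\bibitem{HZ} S. Hansen and E. Zuazua, Exact controllability and stabilization of a vibrating string with an interior point mass, \emph{SIAM J. Control Optim.} 33 (1995), 1357--1391.

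\bibitem{Ha} G. Harman, \emph{Metric Number Theory}, Oxford University Press, 1998.

\bibitem{KM} D. Kleinbock and G. Margulis, Flows on homogeneous spaces and Diophantine approximation on manifolds, \emph{Ann. of Math.} 148 (1998), 339--360.

\bibitem{LZ} G. Leugering and E. Zuazua, On exact controllability of generic trees, \emph{ESAIM Proc.} 8 (2000), 95--105.

\bibitem{We} F. Wegner, Bounds on the density of states in disordered systems, \emph{Z. Phys. B} 44 (1981), 9--15.

\end{thebibliography}

\end{document}
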